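# HOW MANY ZEROS DOES ORTHOGONALITY FORCE IN NONNEGATIVE SOURCE SIGNALS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonnegative signals can be separated blindly by looking for the most orthogonal sources that explain the mixtures, orthogonality being measured by the Gram determinant. Naanaa's geometric method searches among the facets of the data cone, which gives each of the $n$ sources at least $n-1$ zeros. We ask how many zeros the criterion forces when it is maximized over all nonnegative solutions.

For $n\ge3$ noiseless mixtures of $n$ linearly independent sources, the answer is exactly $2n-2$ in total. It becomes exactly $n(n-1)/2+1$ if the optimal sources have zero sample covariances. In both cases we determine every possible distribution of the zeros among the sources. We also show that the worst-case factor lost in the Gram determinant by keeping to the facets is $\big((1+o(1))\,n/(e\ln n)\big)^n$.

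## 1. INTRODUCTION

In blind source separation, $n$ unknown signals must be recovered from $n$ of their linear mixtures. Without noise, the observations are

$$X=AS,\tag{1}$$

where $A$ is a nonsingular real $n\times n$ matrix and the rows $s_1,\dots,s_n$ of $S$ are linearly independent signals of $m$ samples each. Spectra and images are nonnegative and often dependent, which has led to methods based on the geometry of the data.

An early method of this kind assumes that each source is somewhere active alone [2]. Naanaa [1] weakened this to the *facet hypothesis*: each source vanishes on $n-1$ linearly independent samples. The candidate sources are then the extreme directions of the dual data cone. Among them, [1] seeks $n$ signals of unit norm that maximize

$$\Gamma(S)=\det(SS^T),\tag{2}$$

one reason being that nearly orthogonal nonnegative signals tend to be sparse. Facet methods were developed further in [3, 4]. The normalized maximum-volume factorization of Vu Thanh and Gillis [5] uses a regularized form of (2) as a penalty, with no facet restriction.

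It is natural to wonder whether the criterion already implies the hypothesis. For volume criteria with a linear normalization of the rows [6], it essentially does: the determinant is linear in each row, so some maximizer consists of extreme directions. The sufficiently scattered condition, under which such criteria identify the sources, also requires $n-1$ zeros per source [7].

The closest zero counts we know are due to Krone and Kubjas [8]. They show that an infinitesimally rigid nonnegative factorization has at least $n^2-n+1$ zeros in its two factors. In their completely positive setting, the motions are skew-symmetric and the same count gives $n(n-1)/2+1$. These bounds concern factorizations that cannot move, whereas a maximizer of (2) may be free to move and be held in place by the curvature of $\Gamma$.

We obtain the following results for model (1) with $n\ge3$. Let $\nu_i$ be the number of zeros of the $i$th source in a nonnegative maximizer of (2).

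- The sequences $(\nu_i)$ that occur are exactly the sequences of positive integers with at most two terms equal to 1 (Theorem 8). In particular, for every $n$ there are sources with at most two zeros each that the criterion identifies exactly.
- For uncorrelated maximizers, they are exactly those with $\sum_{i\in I}\nu_i\ge\binom{|I|}2+1$ for every nonempty set $I$ of sources (Theorem 9).
- The largest factor by which the facet hypothesis lowers the optimum is $\big((1+o(1))\,n/(e\ln n)\big)^n$. Over data whose unrestricted optimum is at least $e^{-\delta}$, with $0<\delta\le n$, it is $(1+\delta)^{\Theta(n)}$ (Theorem 11).

Section 2 collects the geometric tools. Section 3 gives optimality conditions and a converse that builds data with a prescribed optimum. Section 4 analyzes an algorithm that rounds a solution to the facets. The theorems are proved in Section 5, and Section 6 concludes.

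## 2. ELEMENTS FROM CONVEX GEOMETRY

Throughout, $n\ge3$. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Unless marked otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm. The rows of square matrices $C$ and $W$, written as columns, are $c_i$ and $w_i$. The $i$th column of a symmetric matrix $E$ is $E_i$.

### 2.1 Solutions and the dual cone

By *data* we mean a matrix $X$ of rank $n$ that admits a factorization (1) with $S\succeq0$. Such an $S$ with unit rows is a *solution*. Let $L$ be the row space of $X$ and let

$$\mathscr K=L\cap\mathbb R^m_+ .$$

This pointed polyhedral cone is the image of the dual data cone under $c\mapsto c^TX$. The solutions are the bases of $L$ made of unit vectors of $\mathscr K$.

For a solution $S$, let $R_i\subseteq e_i^\perp$ be the span of the $\nu_i$ columns of $S$ whose $i$th entry is zero. The row $s_i$ is an extreme direction of $\mathscr K$ if and only if $\dim R_i=n-1$. Hence the facet hypothesis says that all rows are extreme.

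If $W$ is nonsingular and $WS\succeq0$, normalizing the rows of $WS$ gives another solution, and every solution arises in this way. With $G=SS^T$, its Gram determinant is $\Phi(W)\Gamma(S)$, where

$$\Phi(W)=\frac{(\det W)^2}{\prod_i w_i^TGw_i}.\tag{3}$$

### 2.2 Extreme directions

Let $z$ be the point of least norm in the convex hull of the unit extreme directions $v_k$ of $\mathscr K$. It is nonzero because the $v_k$ are nonnegative. Put $\kappa=\|z\|^{-2}\ge1$.

**Lemma 1.**
*(i) For all $\lambda_k\ge0$, we have $\sum_k\lambda_k\le\sqrt\kappa\,\|\sum_k\lambda_kv_k\|$.*

*(ii) We have $\kappa\le n$, and some $r=\lfloor\kappa\rfloor$ of the $v_k$ have Gram determinant at least $e^{-r}$.*

**Proof:** By minimality, $\langle v_k,z\rangle\ge1/\kappa$ for all $k$. The Cauchy–Schwarz inequality then gives (i).

Write $z=\sum p_kv_k$ as a convex combination, keeping only the terms with $p_k>0$. For these terms $\langle v_k,z\rangle=1/\kappa$. The nonnegative matrix $(\langle v_k,v_l\rangle p_l)$ therefore has all row sums equal to $1/\kappa$, and its spectral radius is $1/\kappa$. Its nonzero eigenvalues are those of the operator $\sum p_kv_k\otimes v_k$ on $L$, which has trace 1. Hence $\kappa\le n$.

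It also follows that the $p$-average of the squared distances from the $v_k$ to any $j$-dimensional subspace is at least $1-j/\kappa$. Choose vectors one at a time, as in the Dvoretzky–Rogers lemma [9]. The resulting Gram determinant is at least $\prod_{j<r}(1-j/r)=r!/r^r\ge e^{-r}$. ∎

### 2.3 Independent representatives

We need the defect form of Rado's theorem [10, 11].

**Property 2.** *Let $U_1,\dots,U_n$ be subspaces of a finite-dimensional space, and let $d_i\ge0$ be integers. The largest dimension that can be spanned by choosing $d_i$ vectors from each $U_i$ is*

$$\min_{I\subseteq\{1,\dots,n\}}\Big(\sum_{i\in I}d_i+\dim\sum_{i\notin I}U_i\Big).$$

## 3. METHOD

**Problem 1.** *Given data $X$, maximize $\Gamma(S)$ over all solutions $S$.*

The maximum $\Gamma^+(X)$ exists by compactness, and a solution attaining it is *optimal*. The maximum under the facet hypothesis, which is the target of [1], is denoted $\Gamma^{\rm f}(X)$.

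### 3.1 Optimality conditions

Put $E=G-I$. This matrix is symmetric and nonnegative, with zero diagonal.

**Lemma 3.** *Let $S$ be optimal.*

*(i) If $c^TS\succeq0$, then $Ec\succeq0$.*

*(ii) $E_i\in R_i$ for every $i$.*

*(iii) If $C$ is skew-symmetric and $c_i\in R_i^\perp$ for every $i$, then $\sum_ic_i^TEc_i\ge0$.*

**Proof:** Let $W$ be the identity with its $i$th row replaced by $e_i+tc$. By (3),

$$\ln\Phi(W)=-2t(Ec)_i+O(t^2).$$

If $c^TS\succeq0$, then $WS\succeq0$ for $t>0$, which proves (i). If $c\in R_i^\perp$, then $WS\succeq0$ for small $t$ of either sign. Hence $E_i^Tc=0$, which proves (ii).

In (iii), $W=I+tC$ satisfies $WS\succeq0$ for small $t$. By (ii), $(Gc_i)_i=0$, so $w_i^TGw_i=1+t^2c_i^TGc_i$. Skew-symmetry gives $(\det W)^2=\det(I+t^2CC^T)$. Therefore

$$\ln\Phi(W)=-t^2\sum_ic_i^TEc_i+O(t^4),$$

and this cannot be positive. ∎

### 3.2 Data with a prescribed optimum

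A strict form of these conditions suffices to build a global optimum. Step 3 below passes from local to global uniqueness by appending positive samples, a device used for rigid factorizations in [8].

**Lemma 4.** *Let $F$ be symmetric, with zero diagonal and positive off-diagonal entries. For each $i$, let $R_i$ be a subspace with $F_i\in R_i\subseteq e_i^\perp$, and let $\nu_i\ge\dim R_i$ be an integer. Assume that*

$$\sum_ic_i^TFc_i>0\tag{4}$$

*for every nonzero skew-symmetric $C$ with $c_i\in R_i^\perp$ for all $i$.*

*Then, for every small enough $\varepsilon>0$, there is $S\succeq0$ with $SS^T=I+\varepsilon F$ and exactly $\nu_i$ zeros in row $i$. For any nonsingular $A$, this $S$ is the only optimal solution for $X=AS$, up to row order.*

**Proof:** *Step 1: the samples carrying the zeros.* Complete $F_i$ to a basis $F_i,q_1,\dots,q_{d-1}$ of $R_i$. Let $Z_i$ consist of the vectors $F_i+tq_k$, the vector $F_i-t\sum_kq_k$, and $\nu_i-d$ copies of $F_i$. These $\nu_i$ vectors span $R_i$ and have mean $F_i$. Fix $t>0$ so small that all their entries except the $i$th are positive.

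*Step 2: local optimality.* Let $\mathscr T$ be the space of zero-diagonal matrices $C$ with $c_i\in R_i^\perp$ for all $i$, and put

$$H(C)=\tfrac12\|C+C^T\|^2+\varepsilon\sum_ic_i^TFc_i .$$

On the unit sphere of $\mathscr T$, the second term is positive wherever the first vanishes. By compactness, $H(C)\ge\alpha\|C\|^2$ on $\mathscr T$ for every small $\varepsilon$ and some $\alpha=\alpha(\varepsilon)>0$. Fix such an $\varepsilon<1$, small enough that $G=I+\varepsilon F$ is positive definite and $G^{1/2}=I+\varepsilon F/2+O(\varepsilon^2)$ has positive entries. Define $\Phi$ by (3).

Let $W=I+C$, where $C$ has zero diagonal and $z^Tw_i\ge0$ for all $i$ and all $z\in Z_i$. Put $y=\sum_iF_i^Tc_i$. For each $i$, the numbers $z^Tc_i=z^Tw_i$ are nonnegative and have mean $F_i^Tc_i$. Hence $y\ge0$ and all these numbers are $O(y)$. They vanish exactly on $\mathscr T$, so $C$ is within $O(y)$ of $\mathscr T$. It follows that

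$$H(C)\ge\alpha\|C\|^2-O(y\|C\|).$$

Expanding (3), and using $\operatorname{tr}C^2+\|C\|^2=\frac12\|C+C^T\|^2$, we get

$$\ln\Phi(I+C)=-2\varepsilon y-H(C)+O(y\|C\|+\|C\|^3)\le-\varepsilon y-\tfrac\alpha2\|C\|^2\tag{5}$$

for all small $C$.

*Step 3: global optimality.* For $\sigma>0$, let $Y=[Z_1,\dots,Z_n,\;I+\sigma\mathbf 1\mathbf 1^T]$. We claim that, for small $\sigma$, any $W$ with unit rows, $WY\succeq0$ and $\Phi(W)\ge1$ is a permutation matrix.

Otherwise, a sequence of counterexamples with $\sigma\to0$ converges to some $W\succeq0$ with unit rows and $\Phi(W)\ge1$. Hadamard's inequality gives $(\det W)^2\le1$. Also $w_i^TGw_i=1+\varepsilon w_i^TFw_i\ge1$, with equality only for a standard basis vector. So the limit is a permutation matrix. After permuting and rescaling rows, the counterexamples have the form $I+C$, with $C\ne0$ of zero diagonal and tending to zero. This contradicts (5), which does not involve $\sigma$.

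*Step 4: the sources.* Fix such a $\sigma$. For small $\tau>0$, the matrix $P=(G-\tau YY^T)^{1/2}$ has positive entries. Set

$$S=[\sqrt\tau\,Y,\;P].\tag{6}$$

Then $SS^T=G$, and the only zeros are those of Step 1. Since $WS\succeq0$ implies $WY\succeq0$, Step 3 finishes the proof. ∎

## 4. ALGORITHM

Function 1 turns any solution into one that satisfies the facet hypothesis. Its first step is the constructive form of Carathéodory's theorem, so it does not enumerate the extreme directions of the dual cone.

**Function 1** Round$(S)$

1. Write each row as $s_i=\sum_k\lambda_{ik}v_{ik}$, with $\lambda_{ik}>0$ and unit extreme directions $v_{ik}$.
2. For $i=1,\dots,n$, replace the $i$th row of the current matrix by the $v_{ik}$ that gives the largest $\Gamma$.

Put $g_i=\sum_k\lambda_{ik}$. Below, the determinant of $n$ vectors of $L$ is taken in an orthonormal basis of $L$, so that its square is their Gram determinant.

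**Lemma 5.** *Replacing row $i$ divides $\Gamma$ by at most $g_i^2\le\kappa$. Altogether, Round divides $\Gamma$ by at most $(\mathbf 1^TG\mathbf 1/n)^n$.*

**Proof:** The first statement follows from linearity of the determinant in row $i$ and from Lemma 1(i). Applied to the combined decomposition of $\sum_is_i$, Lemma 1 gives

$$\Big(\sum_ig_i\Big)^2\le n\Big\|\sum_is_i\Big\|^2=n\,\mathbf 1^TG\mathbf 1 .$$

The inequality of arithmetic and geometric means now bounds $\prod_ig_i^2$. ∎

The next two lemmas refine this bound, first in the worst case and then for nearly orthogonal sources.

**Lemma 6.** *For any data, with $r=\lfloor\kappa\rfloor$,*

$$\Gamma^+\le\binom nr^2e^r(r+1)^{n-r}\,\Gamma^{\rm f}.$$

**Proof:** Let $S$ be optimal and let $u_1,\dots,u_r$ be given by Lemma 1(ii). Expand

$$u_1\wedge\dots\wedge u_r=\sum_{|I|=r}\alpha_I\bigwedge_{i\in I}s_i .$$

The left side has norm at least $e^{-r/2}$, and each exterior product on the right has norm at most 1. So $|\alpha_I|\ge e^{-r/2}/\binom nr$ for some $I$. Replacing the rows indexed by $I$ with $u_1,\dots,u_r$ multiplies $\Gamma$ by $\alpha_I^2$. Round the other $n-r$ rows, at a cost of at most $\kappa\le r+1$ each. ∎

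**Lemma 7.** *If $\Gamma^+\ge e^{-\delta}$, then $\Gamma^+\le(1+40\delta)^n\,\Gamma^{\rm f}$.*

**Proof:** Let $S$ be optimal and let $\xi$ be the largest of the eigenvalues $\xi_j$ of $E$. As $E$ is symmetric and nonnegative, $\xi$ is its operator norm. As $\operatorname{tr}E=0$,

$$\delta\ge\sum_j\big(\xi_j-\ln(1+\xi_j)\big)\ge\xi-\ln(1+\xi)\ge\frac{\xi^2}{2(1+\xi)}.$$

If $\xi\ge1/16$, then $\xi\le34\delta$, and Lemma 5 bounds the loss by $(1+\xi)^n$. Assume therefore that $\xi<1/16$, so that $\xi^2\le17\delta/8$. Put $\omega_i=\sum_jE_{ij}$.

Fix $i$ and write $e_i=\sum_kp_kc^k$, where $p_k>0$ and each $(c^k)^TS$ is extreme. The number $(Gc^k)_i=\langle s_i,(c^k)^TS\rangle$ is positive, and we scale $c^k$ to make it 1. Then $\sum_kp_k=1$.

By Lemma 3(i), the numbers $(Ec^k)_i$ are nonnegative. Their $p$-average is $E_{ii}=0$, so they all vanish. Thus $d^k=c^k-e_i$ satisfies $d^k_i=0$ and $(Gd^k)_i=0$, whence

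$$\|(c^k)^TS\|^2=1+\|(d^k)^TS\|^2\le1+\|d^k\|_1^2.$$

Moreover, $c^k=Gc^k-Ec^k$ is a difference of two nonnegative vectors. For $j\ne i$, the $j$th entry of each has $p$-average $E_{ij}$. Consequently

$$\sum_kp_k\|d^k\|_1\le2\omega_i,\qquad g_i=\sum_kp_k\|(c^k)^TS\|\le1+2\omega_i .$$

Let $J=\{i:\omega_i\le1/4\}$. Replace all rows $i\in J$ at once, choosing for each a $d^k$ with $\|d^k\|_1\le2\omega_i$. This gives $W=I+C$, where $\operatorname{tr}C=0$ and $\|C\|^2\le4\sum_J\omega_i^2$.

The absolute row sums of $C$ are at most $1/2$. Each eigenvalue $\zeta$ of $C$ thus satisfies $|\zeta|\le1/2$, and hence $\ln|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$. Schur's inequality $\sum|\zeta|^2\le\|C\|^2$ then gives

$$\ln\Phi(W)\ge-2\|C\|^2-4\sum_J\omega_i^2\ge-12\sum_J\omega_i^2 .$$

Each remaining row is rounded by Lemma 5, at a cost $g_i^2\le e^{4\omega_i}\le e^{16\omega_i^2}$. Since $\sum_i\omega_i^2=\|E\mathbf 1\|^2\le n\xi^2$, the total loss is at most

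$$e^{16n\xi^2}\le(1+17\xi^2)^n\le(1+40\delta)^n.\qquad∎$$

## 5. RESULTS

### 5.1 Zeros of dependent sources

**Theorem 8.** *Let $n\ge3$. Integers $\nu_1,\dots,\nu_n$ are the numbers of zeros in the rows of an optimal solution, for some data, if and only if all are positive and at most two equal 1.*

*Each such sequence is attained by an optimal solution that is unique up to row order, with $\Gamma$ arbitrarily close to 1. In particular, the least total number of zeros is $2n-2$.*

**Proof:** (⇒) If $E_i=0$, the other $n-1$ independent rows are supported on the zeros of $s_i$, so $\nu_i\ge n-1\ge2$. If $E_i\ne0$, Lemma 3(ii) gives $\nu_i\ge1$.

Suppose $\nu_i=1$. Then $E_i\ne0$, and the only sample at which $s_i$ vanishes is a nonzero multiple of $E_i$. Moreover $E_{ij}>0$ for all $j\ne i$. Indeed, $E_{ij}=0$ would make $s_j$ vanish at that sample and, by orthogonality, at every other sample.

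Suppose now that $\nu_1=\nu_2=\nu_3=1$. Let $C$ be skew-symmetric, supported on the first three indices, with

$$C_{12}=1/E_{12},\qquad C_{23}=1/E_{23},\qquad C_{31}=1/E_{31}.$$

For $\{i,j,k\}=\{1,2,3\}$ we have $E_i^Tc_i=0$, so $c_i\in R_i^\perp$. However,

$$c_i^TEc_i=-\frac{2E_{jk}}{E_{ij}E_{ik}}<0,$$

which contradicts Lemma 3(iii).

(⇐) By Lemma 4, and after reordering, it suffices to satisfy (4) with $\dim R_1=\dim R_n=1$ and $\dim R_i\le2$ for $1<i<n$. We start from a zero-diagonal nonnegative matrix with at most two nonpositive eigenvalues. The existence of such matrices is due to Charles, Farber, Johnson and Kennedy-Shaffer [12]. We use an explicit one.

Take distinct $\theta_1,\dots,\theta_n\in[0,1]$ and put

$$Q_{jk}=e^{-(\theta_j-\theta_k)^2/2},\qquad B_{jk}=Q_{jk}-\cos(\theta_j-\theta_k).$$

The Gaussian kernel matrix $Q$ has a least eigenvalue $\beta>0$. The diagonal of $B$ is zero. Its other entries are positive, since integrating $\tan t>t$ gives $\cos t<e^{-t^2/2}$ on $(0,1]$.

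Let $p^i=(\cos(\theta_j-\theta_i))_j$ and $q^i=(\sin(\theta_j-\theta_i))_j$. For every $i$,

$$B=Q-p^i(p^i)^T-q^i(q^i)^T.$$

Suppose that a vector $u$ satisfies $u_i=0$, $(Bu)_i=0$ and $(q^i)^Tu=0$. Then $(p^i)^Tu=(Qu)_i$, and so

$$u^TBu=u^TQu-(Qu)_i^2=\min_t\,(u-te_i)^TQ(u-te_i)\ge\beta\|u\|^2.\tag{7}$$

Let $D=\operatorname{diag}(\Lambda,1,\dots,1,\Lambda)$ with $\Lambda>0$, and let $F=DBD$. Take $R_i=\operatorname{span}(F_i)$ for $i=1,n$, and $R_i=\operatorname{span}(F_i,Dq^i)$ otherwise. Let $C$ be skew-symmetric with $c_i\in R_i^\perp$ for all $i$. For $1<i<n$, inequality (7) with $u=Dc_i$ gives

$$c_i^TFc_i\ge\beta\Lambda^2(C_{i1}^2+C_{in}^2)+\beta\sum_{1<j<n}C_{ij}^2 .$$

The vector $u=Dc_1$ has first entry zero and middle entries $C_{1j}$. The equation $(Bu)_1=0$ determines its last entry:

$$\Lambda C_{1n}=-B_{1n}^{-1}\sum_{1<j<n}B_{1j}C_{1j}.\tag{8}$$

Hence $c_1^TFc_1\ge-b\sum_{1<j<n}C_{1j}^2$, for a constant $b$ independent of $\Lambda$. The analogous bound holds for row $n$, after enlarging $b$.

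Choose $\beta\Lambda^2>b$ and add the bounds, using $C_{ij}=-C_{ji}$. The sum in (4) is positive unless all the middle rows of $C$ vanish. In that case the middle columns vanish too, and (8) gives $C=0$. ∎

Data with the minimal count contain an open set. Let $S$ be the matrix (6) with $2n-2$ zeros, and let $X'\to X=AS$. The matrices $(I+t\mathbf 1\mathbf 1^T)S$, $t>0$, are strictly positive, so the corresponding demixing matrices remain feasible for $X'$ near $X$. Thus $\liminf\Gamma^+(X')\ge\Gamma(S)$, and the optimal solutions for $X'$ converge to $S$ up to row order. Near $X$ they can vanish only where $S$ does, and by Theorem 8 they vanish in all those places.

### 5.2 Zeros of uncorrelated sources

Let $a=S\mathbf 1/\sqrt m$, a positive vector. The sources are *uncorrelated* if their sample covariances vanish, that is, if $G_{ij}=a_ia_j$ for $i\ne j$.

**Theorem 9.** *Let $n\ge3$. Integers $\nu_1,\dots,\nu_n$ are the numbers of zeros in the rows of an uncorrelated optimal solution, for some data, if and only if*

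$$\sum_{i\in I}\nu_i\ge\binom{|I|}2+1\quad\text{for every nonempty }I\subseteq\{1,\dots,n\}.\tag{9}$$

*The optimal solution can be taken unique up to row order. The least total is $n(n-1)/2+1$, attained by $(1,1,2,3,\dots,n-1)$.*

**Proof:** Let $\mathscr C_I$ be the space of skew-symmetric matrices $C$ supported on $I\times I$ with $Ca=0$. For nonempty $I$, its dimension is $\binom{|I|-1}2$. So (9) is equivalent to

$$\sum_{i\in I}(\nu_i-1)\ge\dim\mathscr C_I.\tag{10}$$

(⇒) Here $E=aa^T-\operatorname{diag}(a_1^2,\dots,a_n^2)$. Every $C\in\mathscr C_I$ satisfies

$$E_i^Tc_i=0,\qquad c_i^TEc_i=-\sum_ja_j^2C_{ij}^2 .$$

Since $0\ne E_i\in R_i$, the requirement $c_i\in R_i^\perp$ imposes at most $\nu_i-1$ linear conditions on $\mathscr C_I$. It imposes none if $i\notin I$. If (10) failed, some nonzero $C\in\mathscr C_I$ would meet all these conditions, contradicting Lemma 3(iii).

(⇐) Take $F=\mathbf 1\mathbf 1^T-I$, and define the spaces $\mathscr C_I$ with $a$ proportional to $\mathbf 1$. Write $\mathscr C$ for the one with the full index set. Let $U_i$ be the space of functionals $C\mapsto q^Tc_i$ on $\mathscr C$, with $q\in e_i^\perp$.

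The common kernel of the $U_i$ with $i\notin I$ is $\mathscr C_I$. By (10) and Property 2, we can choose $\nu_i-1$ functionals from each $U_i$ that together span the dual of $\mathscr C$. Let $R_i$ be spanned by $F_i$ and the vectors $q$ chosen for index $i$. No nonzero skew-symmetric matrix has $c_i\in R_i^\perp$ for all $i$. So Lemma 4 applies and produces the matrix (6).

It remains to adjust the means. Replace the $j$th column of $P$ by $N$ positive multiples of itself, with multipliers whose squares sum to 1. This changes neither $G$, nor the zeros, nor the set of $W$ with $WS\succeq0$. The sum $h_j$ of the multipliers can be any number in $(1,\sqrt N]$.

If $Y$ has $m_0$ columns, the new matrix has $m=m_0+nN$ columns. Its rows are uncorrelated provided that

$$\sqrt\tau\,Y\mathbf 1+Ph=\sqrt{\varepsilon m}\,\mathbf 1 .$$

As $N\to\infty$, the solution $h$ satisfies $h/\sqrt N\to\sqrt{\varepsilon n}\,P^{-1}\mathbf 1$. As $\tau\to0$, each entry of this limit tends to $\sqrt{\varepsilon n/(1+(n-1)\varepsilon)}$, which lies in $(0,1)$. Taking $\tau$ small and then $N$ large puts every $h_j$ in the required interval. ∎

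### 5.3 The cost of the facet hypothesis

**Lemma 10.** *Let $n=k+l$ with $k,l\ge1$, and let $\eta>0$. There are data $X_\tau$ with $n+1$ samples such that, as $\tau\to0$,*

$$\Gamma^+(X_\tau)\ge(1-o(1))(1+\eta^2/k)^{-l},\qquad\Gamma^{\rm f}(X_\tau)\le(1+o(1))(1+\eta^2)^{-l}.$$

**Proof:** Let $X_\tau$ be the identity matrix followed by one column, whose first $k$ entries are $\tau>0$ and whose last $l$ entries are $-\tau\eta$. Describe a vector of $L$ by its first $n$ samples $(x,y)\in\mathbb R^k\times\mathbb R^l$. As $\tau\to0$, the inner product of $L$ tends to the standard one in these coordinates. The cone is

$$\mathscr K=\{(x,y)\succeq0:\ \mathbf 1^Tx\ge\eta\mathbf 1^Ty\},$$

and its extreme directions are $(e_i,0)$ and $(\eta e_i,e_j)$.

The $k$ vectors $(e_i,0)$ and the $l$ vectors $(\eta\mathbf 1/k,e_j)$ lie in $\mathscr K$, and their coordinate matrix has determinant 1. Normalizing them gives the first bound.

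A basis of extreme directions contains $t\ge l$ vectors of the form $(\eta e_i,e_j)$. Divide those rows by $\eta$ and multiply the last $l$ columns by $\eta$. The result consists of rows of a bipartite incidence matrix and of an identity matrix, so it is totally unimodular. The original determinant therefore has absolute value $\eta^{t-l}$. The limiting value of $\Gamma$ is

$$\eta^{2(t-l)}(1+\eta^2)^{-t}\le(1+\eta^2)^{-l}.\qquad∎$$

**Theorem 11.** *Let $\rho_n$ be the supremum of $\Gamma^+/\Gamma^{\rm f}$ over all data of rank $n$. Let $\rho_n(\delta)$ be the supremum over those with $\Gamma^+\ge e^{-\delta}$.*

*(i) As $n\to\infty$, we have $\rho_n^{1/n}\sim\dfrac n{e\ln n}$.*

*(ii) For $n\ge3$ and $0<\delta\le n$,*

$$(1+\delta/6)^{\lfloor n/2\rfloor}\le\rho_n(\delta)\le(1+40\delta)^n.$$

**Proof:** (i) Letting $\eta\to\infty$ in Lemma 10 gives $\rho_n\ge k^{n-k}$. If $t=k/n\to0$, then

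$$(k^{n-k})^{1/n}=(1+o(1))\,n\,te^{-t\ln n}.\tag{11}$$

The function $te^{-t\ln n}$ has maximum $1/(e\ln n)$, at $t=1/\ln n$. Taking $k=\lfloor n/\ln n\rfloor$ proves the lower bound.

For the upper bound, use Lemma 6. If $r\ge n/\sqrt{\ln n}$, the $n$th root of its factor is at most $4e(n+1)^{1-1/\sqrt{\ln n}}=o(n/\ln n)$. Otherwise the factor is $e^{o(n)}k^{n-k}$ with $k=r+1$, and (11) applies uniformly.

(ii) The upper bound is Lemma 7. For the lower bound, take $l=\lfloor n/2\rfloor$, $k=n-l\ge2$ and $\eta^2=\delta$ in Lemma 10. Then $(1+\delta/k)^{-l}>e^{-\delta}$, so $\Gamma^+\ge e^{-\delta}$ for small $\tau$. Since $\delta\le2k$,

$$\frac{1+\delta}{1+\delta/k}=1+\frac{\delta(1-1/k)}{1+\delta/k}\ge1+\frac\delta6.\qquad∎$$

The loss can affect the separated signals as well as the value of the criterion. Take $l=1$, $k=n-1$ and $\eta^2=\sqrt k$ in Lemma 10. As $\tau\to0$, the solution constructed there has Gram determinant tending to $(1+k^{-1/2})^{-1}$, which is close to 1 for large $n$. Yet its last source has inner product at most $k^{-1/4}$ with every unit extreme direction. For large $n$, no rule for choosing among the facets comes close to that source.

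## 6. CONCLUSION

The facet hypothesis asks for $n(n-1)$ zeros. In the noiseless square model, maximal orthogonality guarantees about half of them when the optimal sources are uncorrelated, and only $2n-2$ in general. Both counts are attained. Imposing the facet hypothesis anyway is harmless for the value of the criterion when $-\ln\Gamma^+=o(1/n)$, and this scale is sharp.

The counts concern exact zeros, and the sources of Lemma 4 have many small positive entries. We have not treated approximate zeros or noise. We also do not know whether the lower bound $\max_kk^{n-k}$ is the exact value of $\rho_n$.
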